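# Block Minimization for Linear SVM: One Random Split Makes the Number of Disk Passes Independent of the Data Size

Claude

*Autonomous unpublished manuscript*

A linear SVM whose training set exceeds the memory can be trained by loading one of $m$ blocks at a time and optimizing the dual variables of that block. Yu et al. proved that this method eventually converges linearly, with unspecified constants. The explicit bounds obtained since allow the number of passes over the disk to grow with the number of instances. We remove this dependence without changing the cyclic method. Suppose that instances are assigned to blocks at random, once, and that each sub-problem is solved to a checkable accuracy. For normalized data and a fixed penalty parameter, the error per instance after $K$ passes is then $\tilde O(\mathrm{poly}(m)/\sqrt K)$ with high probability. The bound holds for every data set and involves neither its size, its dimension, nor any condition number. We also show that neither of our two conditions can be dropped, and that no linear rate holds uniformly in the data size.

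Additional Key Words and Phrases: Block minimization, iteration complexity, random partition, concentration of measure, support vector machines

## 1. INTRODUCTION

If training data must stay on disk, the running time of a linear classifier is largely determined by how often the data are read. For this situation, Yu et al. [2012] store the $l$ instances in $m$ files and visit the files cyclically. At each visit, coordinate descent [Hsieh et al. 2008] is applied to the dual variables of the loaded instances. Their main result, Theorem 3.1 of that paper, assumes that every visit updates each loaded variable and uses a bounded number of updates. Using Luo and Tseng [1992], it shows that the iterates converge and that the dual objective satisfies

$$f(\alpha^{k+1})-f^*\le\mu\,(f(\alpha^k)-f^*),\qquad k\ge k_0, \tag{1}$$

for some $\mu<1$ and $k_0$.

Eq. (1) does not say that few passes suffice, because $\mu$ and $k_0$ depend on the data in an unspecified way. Yu et al. support that claim by experiments. They also observe that assigning instances to files at random is important, although their theorem does not distinguish one split from another.

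Later analyses of cyclic methods are of two kinds. The first makes the linear rate global and explicit [Wang and Lin 2014; Gladin and Ibodova 2026]. The rate then depends on an error-bound or growth constant of the instance and can be arbitrarily close to one. The second gives $O(1/k)$ bounds in terms of the radius of a level set [Sun and Hong 2015; Hong et al. 2017]. For SVM, the resulting number of passes is proportional to $l$ in the worst case, even for a fixed error per instance.

We prove a bound free of both $l$ and the conditioning. Two conditions are used:

- **Random split.** Before training, each instance is sent to a uniformly random file, exactly as in Algorithm 4 of Yu et al. [2012]. No later randomization is needed.
- **Accurate sub-problems.** Work on a block stops only when its duality gap is small, either in absolute terms or relative to the decrease just achieved.

Let $C$ be the penalty parameter and let $R$ bound the norms of the instances. Starting from zero, we show that

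$$\tilde O\!\left(\frac{m^4}{\epsilon}+\frac{m^{19}C^2R^4}{\epsilon^2}\right) \tag{2}$$

passes give $f-f^*\le\epsilon Cl$ with probability at least $1-\delta$. Here $Cl$ is the primal objective at the zero model, so $\epsilon$ is on the scale of the average loss. The factors hidden in (2) are polylogarithmic in $m$, $CR^2$, $1/\epsilon$ and $1/\delta$, and do not involve $l$. To our knowledge, this is the first bound for cyclic block minimization with $m\ge3$ that is polynomial in $m$ and $1/\epsilon$ and independent of the data size. The power of $m$ is large, so the gain over earlier bounds is asymptotic in $l$.

Section 2 describes the algorithm. Section 3 states the main theorem and the lower bounds, and Section 4 presents the two ingredients of the analysis. Section 5 compares with earlier work, and Section 6 concludes. Proofs are in the appendices.

## 2. BLOCK MINIMIZATION ON A RANDOM SPLIT

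Let $x_i\in\mathbb R^n$ and $y_i\in\{-1,+1\}$, $i=1,\dots,l$, be arbitrary data with $\|x_i\|\le R$, where $R>0$. The primal SVM problem minimizes

$$f^P(w)=\tfrac12\|w\|^2+C\sum_i(1-y_iw^Tx_i)_+ .$$

Its dual is

$$\min_{\alpha\in[0,C]^l}\ f(\alpha)=\tfrac12\|w(\alpha)\|^2-\sum_i\alpha_i,\qquad w(\alpha)=\sum_i\alpha_iy_ix_i .$$

We fix a dual solution $\alpha^*$ and write $f^*=f(\alpha^*)$ and $w^*=w(\alpha^*)$. Then $w^*$ minimizes $f^P$, and $f^P(w^*)=-f^*$.

---

**ALGORITHM 1:** Cyclic block minimization on a random split

1. Fix a feasible $\alpha^0$ and an integer $m\ge2$.
2. Draw $\pi_1,\dots,\pi_l$ independently and uniformly from $\{1,\dots,m\}$. Let $B_j=\{i:\pi_i=j\}$.
3. For $k=1,2,\dots$ (outer iteration, one pass):
   - Set $\alpha^{k,0}=\alpha^{k-1}$.
   - For $j=1,\dots,m$ (inner iteration), load $B_j$ and obtain a feasible $\alpha^{k,j}$ from $\alpha^{k,j-1}$ by changing only variables in $B_j$.
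   - Set $\alpha^k=\alpha^{k,m}$.

---

We write $g_k=f(\alpha^k)-f^*$. The accuracy on block $j$ is measured by the duality gap of its sub-problem,

$$\mathrm{gap}_j(\alpha)=\sum_{i\in B_j}\ \max_{0\le\beta\le C}(\alpha_i-\beta)\nabla_if(\alpha). \tag{3}$$

Because $\nabla_if(\alpha)=y_iw(\alpha)^Tx_i-1$, this quantity can be computed from the loaded block and the maintained vector $w$. Let $\Delta_{k,j}=f(\alpha^{k,j-1})-f(\alpha^{k,j})$. For a tolerance $\tau\ge0$, we require

$$\Delta_{k,j}\ge0\qquad\text{and}\qquad \mathrm{gap}_j(\alpha^{k,j})\le\Delta_{k,j}+\tau C|B_j|. \tag{4}$$

The inner solver is otherwise unrestricted. In particular, we assume nothing about the number or the order of its updates.

## 3. BOUNDING THE NUMBER OF OUTER ITERATIONS

**THEOREM 3.1.** *There is an absolute constant $c$ with the following property. Given $K\ge1$ and $0<\delta<1$, let $L=\log(2mK/\delta)$ and*

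$$\varepsilon_K=c\left(\frac{m^4g_0}{K}+lC^2R^2\sqrt{\frac{m^{19}L^9}{K}}\right). \tag{5}$$

*With probability at least $1-\delta$ over the split, every run of Algorithm 1 that satisfies (4) with $\tau\le CR^2/K^2$ has these properties:*

1. *$f(\alpha^K)-f^*\le\varepsilon_K$.*
2. *If $k\in\{1,\dots,K\}$ is an outer iteration with the smallest decrease of $f$, then*
$$f^P(w(\alpha^k))-f^P(w^*)\le m\varepsilon_K+3mCR\sqrt{lL\varepsilon_K}.$$

Appendix C gives the proof. If $\alpha^0=0$, then $g_0=f^P(w^*)\le Cl$, and part 1 yields (2). After division by $Cl$, the bound in part 2 is also free of $l$. Thus a good primal model is obtained in a number of passes independent of the data size, and the iteration that provides it can be recognized during training.

### 3.1. Meeting the Stopping Condition

Exact block minimization satisfies (4) with $\tau=0$. A descent method satisfies (4) if, at the point it returns, all projected-gradient components in $B_j$ are at most $\tau$ in absolute value.

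Condition (4) can also be enforced by repeating coordinate descent sweeps until it holds. Suppose that a sweep decreases $f$ by $\Delta$. A coordinate update that moves $w$ by $v$ decreases $f$ by at least $\|v\|^2/2$. Hence $w$ travels a distance of at most $\sqrt{2|B_j|\Delta}$ during the sweep. The $i$th term of (3) vanishes just after $\alpha_i$ is updated and is $CR$-Lipschitz in $w$. At the end of the sweep, therefore,

$$\mathrm{gap}_j\le CR\,|B_j|\sqrt{2|B_j|\Delta}.$$

The decreases of successive sweeps tend to zero, while their sum is positive unless the first sweep already ends with zero gap. So (4) is reached after finitely many sweeps, even for $\tau=0$.

If $\tau>0$, each unsuccessful sweep decreases $f$ by more than $\tau^2/(2|B_j|R^2)$, so the number of sweeps is uniformly bounded. This implementation then also meets the assumptions of Yu et al. [2012, Theorem 3.1]. It keeps their conclusion (1) and gains the bounds above.

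### 3.2. Why the Conditions Are Needed

One data set shows the role of each condition. It also explains why (5) cannot be replaced by a linear rate.

**THEOREM 3.2.** *Let $l$ be even, $n=C=R=1$, and $x_i=1$ for all $i$. Let $y_i=1$ for $i\le l/2$ and $y_i=-1$ otherwise. Start from $\alpha^0=0$, so that $g_0=l$. Suppose that each inner iteration consists of steps that minimize $f$ exactly over subsets of the current block.*

1. *If every block contains only one class, then $g_K\ge l-2mK$.*
2. *For every split, if each sub-problem receives $N$ coordinate sweeps in increasing order of the indices, then $g_K\ge l-4mNK$.*
3. *For the random split with $l=128mK^2$, we have $\mathbb E\,g_K\ge l/(64K)$.*
4. *For the random split and any fixed $m$, $\mu<1$ and $k_0$, the probability that (1) holds tends to zero as $l\to\infty$.*

Appendix D gives the proof. By part 1, exact solves without a random split may need $\Omega(l/m)$ passes to halve the error. By part 2, the same is true of a random split under only the assumptions of Yu et al. Parts 3 and 4 show that a bound uniform in $l$ must be sublinear, even when both of our conditions hold.

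## 4. TECHNIQUES TO CONTROL THE BLOCK SUMS

The speed of Algorithm 1 depends on how far each block's contribution to $w$ is from its optimal value. A random split makes these differences small at the start. The difficulty is to keep them small, since all later iterates depend on the split. We show that their growth is governed by the asymmetry of a certain function, and that a random split makes this function nearly symmetric at all points simultaneously.

### 4.1. Notation

Throughout, $X\lesssim Y$ means that $X\le cY$ for an absolute constant $c$. In this section and Appendices A–C, we divide $\alpha$ by $C$, $w$ by $CR$, and both objectives by $C^2R^2$. With $a_i=y_ix_i/R$ and $b=1/(CR^2)$, this gives

$$f(\alpha)=\tfrac12\Big\|\sum_i\alpha_ia_i\Big\|^2-b\sum_i\alpha_i,\qquad \alpha\in[0,1]^l,\quad\|a_i\|\le1 .$$

If $\tau\le CR^2/K^2$, the tolerance terms in (4) now sum to at most $l/K^2$ in each pass.

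Let $r_i=a_i^Tw^*-b$. Optimality gives $(\beta-\alpha_i^*)r_i\ge0$ for all $\beta\in[0,1]$. Define

$$\psi_i(v)=\max_{0\le\beta\le1}(\alpha_i^*-\beta)(r_i+a_i^Tv).$$

These functions do not depend on the split, and

$$\psi_i\ge0,\qquad\psi_i(0)=0,\qquad|\psi_i(v)-\psi_i(v')|\le|a_i^T(v-v')|. \tag{6}$$

For $s\in\mathbb R^n$ and $z=(z_1,\dots,z_m)\in(\mathbb R^n)^m$, put

$$\Psi^\pi(s,z)=\sum_i\psi_i(s+z_{\pi_i}),\qquad G^\pi(z)=\min_s\ \tfrac12\|s\|^2+\Psi^\pi(s,z).$$

Block indices are read modulo $m$, and $S$ denotes the shift $(Sz)_j=z_{j-1}$. Thus $G^\pi(Sz)=G^{\pi-1}(z)$, where $\pi-1$ lowers every entry of $\pi$ by one. On $(\mathbb R^n)^m$ we use the inner product $\langle u,z\rangle=\sum_ju_j^Tz_j$ and its norm.

Along a run of the algorithm, define

$$u_j^k=\sum_{i\in B_j}(\alpha_i^k-\alpha_i^*)a_i,\qquad t^k=\sum_ju_j^k=w(\alpha^k)-w^*,\qquad z_j^k=w(\alpha^{k,j})-w(\alpha^k).$$

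Note that $z_m^k=0$.

### 4.2. An Estimate for Every Split

**LEMMA 4.1.** *Consider any split and any run satisfying (4) with $\tau\le CR^2/K^2$. Let $L\ge1+\log K$, and set*

$$W=g_0+l,\quad U=\max_{0\le k\le K}\|u^k\|,\quad M=2mU+3\sqrt W,\quad D_k=g_{k-1}-g_k+\frac{l}{K^2}.$$

*With $k$ ranging over $1,\dots,K$, we have*

$$g_K\le\frac{M^2}{K},\qquad\sum_kD_k\le W,\qquad\sum_kkD_k\le LM^2,\qquad\min_kD_k\le\frac{4M^2}{K^2}, \tag{7}$$

$$\|z^k\|^2\le2m^2D_k,\qquad G^\pi(z^k)\le\tfrac12\|t^k\|^2+\Psi^\pi(t^k,z^k)\le M\sqrt{D_k}, \tag{8}$$

$$U^2\lesssim\|u^0\|^2+M\sqrt W+\sum_k\big(G^\pi(Sz^k)-G^\pi(z^k)\big)_+ . \tag{9}$$

Appendix A gives the proof. Inequalities (7) and (8) follow the usual descent analysis [Beck and Tetruashvili 2013; Sun and Hong 2015]. That analysis would next bound $U$ over a whole level set, where it can be of order $l$. We use (9) instead. Comparing a sequence with its shift through a convexity inequality is an idea familiar from control theory [Zames and Falb 1968]. There the nonlinearity is exactly invariant in time, whereas here it changes from block to block.

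### 4.3. Near Symmetry of a Random Split

**THEOREM 4.2.** *Let $0<\gamma\le1/8$, $\eta>0$, $\Lambda\ge\log(m/\gamma)$, and $\kappa=m\Lambda^3/\gamma^5$. Outside an event of probability $O(m\Lambda\gamma^{-1}e^{-\Lambda})$, all $z\in(\mathbb R^n)^m$ satisfy*

$$G^\pi(Sz)-G^\pi(z)\lesssim\gamma G^\pi(z)+\gamma\|z\|^2+l\eta+\frac{\kappa\|z\|^2}{\eta^2}+\kappa mle^{-\Lambda}. \tag{10}$$

Appendix B gives the proof. Since (10) holds for all $z$ at once, it applies to the vectors $z^k$ however they depend on the split.

The theorem does not assert that different blocks have nearly the same loss function. In high dimension that is false, because a model can fit one block through features absent from the others. The symmetry appears only after minimizing over $s$.

## 5. RELATED ANALYSES

### 5.1. Cyclic Methods

Wang and Lin [2014] prove a global linear rate for cyclic coordinate descent on the SVM dual. Gladin and Ibodova [2026] sharpen their factor and show that the normalized Hessian alone cannot keep it away from one. Chang and Roth [2011] speed up block minimization by caching instances in memory. Linear rates are preferable to (5) when the data set is fixed and $\epsilon\to0$. Theorem 3.2 shows that, for Algorithm 1, they necessarily deteriorate as $l$ grows.

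The closest explicit bound is Theorem 3.1(3) of Sun and Hong [2015]. For exact block minimization, it gives

$$g_K\le\frac{3\max\{g_0,\ 2R_0^2L_{\max}(1+m^2)\}}{K}.$$

Here $R_0$ is the radius of the initial level set, and $L_{\max}$ is the largest eigenvalue of a diagonal block of the Hessian. For balanced blocks, $R_0^2\le lC^2$ and $L_{\max}=O(lR^2/m)$. Both orders are attained by the data of Theorem 3.2, even after a random split. The resulting number of passes is $O((1+mlCR^2)/\epsilon)$. For fixed $m$, $CR^2$, $\epsilon$ and $\delta$, bound (2) reduces this from order $l$ to a constant.

The case $m=2$ is special. Exact alternating minimization is then a proximal gradient method [Chambolle and Pock 2015], which has an $O(1/K)$ bound in terms of the initial distance. Our contribution concerns $m\ge3$, where that reduction is unavailable.

### 5.2. Methods with Fresh Randomness

Stochastic dual coordinate ascent needs $\tilde O(1+CR^2/\epsilon)$ epochs, but it accesses individual instances at random [Shalev-Shwartz and Zhang 2013]. Methods that sample blocks independently admit bounds in terms of the initial distance, including accelerated ones [Fercoq and Richtárik 2015], so the difficulty of Section 4 does not arise for them. Li and Sun [2026] show that a new permutation in every epoch matches independent sampling for unconstrained smooth strongly convex problems. These results do not cover a fixed split visited in a fixed order. We do not claim that Algorithm 1 is faster than these methods.

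### 5.3. Randomizing Once

Oswald and Zhou [2017] study a single reordering of Gauss–Seidel-type iterations for linear systems. In distributed learning, a random partition has been used to make smooth local objectives resemble one another [Shamir et al. 2014; Zhao et al. 2018]. Theorem 4.2 has a similar purpose. It applies to the nonsmooth hinge loss in any dimension, and it does not need the local objectives themselves to be close.

## 6. DISCUSSION AND CONCLUSIONS

We have shown that one random split, together with a checkable stopping condition, bounds the number of disk passes of cyclic block minimization independently of the size, dimension and conditioning of the data. If either condition is removed, $\Omega(l/m)$ passes may be needed.

Several questions remain. We have not optimized the power of $m$, and (5) is not numerically informative for the tens of blocks used in practice. For fixed $m\ge3$, our upper bound is $\tilde O(K^{-1/2})$ and our lower bound is $\Omega(K^{-1})$; we do not know the exact exponent. Finally, the proof uses the fixed cyclic order, and it does not cover a fixed number of randomly ordered sweeps per block unless (4) holds.

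## A. PROOF OF LEMMA 4.1

We omit the superscript $\pi$. Let

$$d^k=u^k-u^{k-1},\qquad E_k=\sum_j\mathrm{gap}_j(\alpha^{k,j}),\qquad h_k=\sum_i(\alpha_i^k-\alpha_i^*)r_i\ge0 .$$

Expanding $f$ at $\alpha^*$ gives $g_k=\frac12\|t^k\|^2+h_k$. Condition (4) gives $E_k\le D_k$.

**Step sizes.** Expanding $f$ at $\alpha^{k,j}$ and using (3),

$$\Delta_{k,j}=\tfrac12\|d_j^k\|^2+\nabla f(\alpha^{k,j})^T(\alpha^{k,j-1}-\alpha^{k,j})\ge\tfrac12\|d_j^k\|^2-\mathrm{gap}_j(\alpha^{k,j}).$$

Hence $\|d^k\|^2\le4D_k$. Since $z_j^k=-\sum_{j'>j}d_{j'}^k$, the Cauchy–Schwarz inequality gives

$$\|z^k\|^2\le\sum_j(m-j)\|d^k\|^2\le2m^2D_k.$$

**Two duality relations.** For $i\in B_j$, we have $\alpha_i^{k,j}=\alpha_i^k$ and $\nabla_if(\alpha^{k,j})=r_i+a_i^T(t^k+z_j^k)$. Write $\alpha_i^k-\beta=(\alpha_i^*-\beta)+(\alpha_i^k-\alpha_i^*)$ in (3) and sum over all blocks. This gives

$$E_k=\Psi(t^k,z^k)+h_k+\|t^k\|^2+\langle u^k,z^k\rangle .$$

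Consequently,

$$0\le G(z^k)\le\tfrac12\|t^k\|^2+\Psi(t^k,z^k)=E_k-g_k-\langle u^k,z^k\rangle. \tag{11}$$

On the other hand, taking $\beta=\alpha_i^k$ in the definition of $\psi_i$ shows that, for every $z$,

$$G(z)\ge\min_s\Big\{\tfrac12\|s\|^2-h_k-s^Tt^k-\langle u^k,z\rangle\Big\}=-g_k-\langle u^k,z\rangle. \tag{12}$$

**Proof of (7) and (8).** Put $\hat g_k=g_k+(K-k)l/K^2$. Then $D_k=\hat g_{k-1}-\hat g_k>0$ and $\sum_kD_k\le\hat g_0\le W$. Both $D_k$ and $l/K$ are at most $\sqrt{WD_k}$. By (11),

$$g_k+\tfrac12\|t^k\|^2+\Psi(t^k,z^k)\le D_k+2mU\sqrt{D_k}.$$

This completes (8). It also gives

$$\hat g_{k-1}\le g_k+D_k+l/K\le M\sqrt{D_k}. \tag{13}$$

Whenever $\hat g_k>0$, it follows that $1/\hat g_k-1/\hat g_{k-1}\ge D_k/\hat g_{k-1}^2\ge1/M^2$. Since $\hat g_0\le M^2$, we obtain $\hat g_k\le M^2/(k+1)$ for $0\le k\le K$. Thus $g_K\le M^2/K$ and

$$\sum_kkD_k\le\sum_{k=0}^{K-1}\hat g_k\le LM^2 .$$

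There are at least $K/2$ indices $k>\lfloor K/2\rfloor$, and their $D_k$ sum to at most $\hat g_{\lfloor K/2\rfloor}\le2M^2/K$. This proves the last part of (7).

**Proof of (9).** Combining (11) with (12) at $z=Sz^k$ yields

$$\langle u^k,z^k-Sz^k\rangle\le G(Sz^k)-G(z^k)+E_k. \tag{14}$$

The $j$th component of $z^k-Sz^k$ is $d_j^k$ for $j\ge2$, and the first is $d_1^k-(t^k-t^{k-1})$. Define the potential

$$\Phi_k=\tfrac12\|u^k\|^2-(u_1^k)^Tt^k .$$

Then

$$\begin{aligned}\Phi_k-\Phi_{k-1}&=\langle u^k,d^k\rangle-\tfrac12\|d^k\|^2-(u_1^k)^T(t^k-t^{k-1})-(d_1^k)^Tt^{k-1}\\&\le\langle u^k,z^k-Sz^k\rangle+\|d^k\|\,\|t^{k-1}\|.\end{aligned}\tag{15}$$

Using $\|t^{k-1}\|^2\le2\hat g_{k-1}$ and (13),

$$\sum_k\|d^k\|\,\|t^{k-1}\|\le3\sum_k\sqrt{D_k\hat g_{k-1}}\le3M\sum_k\frac{\hat g_{k-1}-\hat g_k}{\sqrt{\hat g_{k-1}}}\le6M\sqrt W .$$

Moreover, $\sum_kE_k\le W\le M\sqrt W$, and $|(u_1^k)^Tt^k|\le U\sqrt{2W}\le M\sqrt W$ for $0\le k\le K$. Sum (15) up to an index at which $\|u^k\|=U$, and apply (14). This proves (9). ∎

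## B. PROOF OF THEOREM 4.2

We first show that large losses have almost the same total under all typical splits. The remaining, bounded part of the losses is handled by concentration at a fixed $z$. A net then covers all $z$. Note that $\Lambda\ge\log16>2$.

Two known inequalities are used. If $Z$ is a sum of independent indicators with mean $\bar Z$, Bernstein's inequality [Boucheron et al. 2013] states that $\Pr(|Z-\bar Z|>\nu)\le2\exp(-\nu^2/(2\bar Z+2\nu/3))$. For $\xi>0$ and $\gamma\le1/8$, it implies

$$\Pr\big(|Z-\bar Z|>\gamma\bar Z+\xi/\gamma\big)\le2e^{-\xi}. \tag{16}$$

For a nonempty set $\mathcal B$ of splits, let

$$d_T(\pi,\mathcal B)=\sup_{\omega\ge0,\ \|\omega\|\le1}\ \min_{\pi'\in\mathcal B}\sum_{i:\pi_i'\ne\pi_i}\omega_i .$$

Since the entries of $\pi$ are independent, the convex distance inequality of Talagrand [1995] gives, for $\nu>0$,

$$\Pr(\mathcal B)\,\Pr\big(d_T(\pi,\mathcal B)\ge\nu\big)\le e^{-\nu^2/4}. \tag{17}$$

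### B.1. A Net

Let $A$ be the matrix with columns $a_i$. The next lemma is the perceptron argument [Novikoff 1962]; Zhang [2002] uses such arguments to bound covering numbers.

**LEMMA B.1.** *For every $v\in\mathbb R^n$ and $\eta>0$, there is $p\in\mathbb Z^l$ such that*

$$\|p\|_1\le\|v\|^2/\eta^2,\qquad\|\eta Ap\|\le2\|v\|,\qquad\max_i|a_i^T(v-\eta Ap)|\le\eta .$$

*Proof.* Start from $p=0$. While some $|a_i^T(v-\eta Ap)|$ exceeds $\eta$, add the sign of this inner product to $p_i$. Each step decreases $\|v-\eta Ap\|^2$ by more than $2\eta^2-\eta^2=\eta^2$. So there are at most $\|v\|^2/\eta^2$ steps, and $\|v-\eta Ap\|\le\|v\|$ at the end. ∎

For $\lambda\ge1$ and a positive integer $d$,

$$\sum_{p\in\mathbb Z^d}e^{-\lambda\|p\|_1}=\Big(1+\frac{2e^{-\lambda}}{1-e^{-\lambda}}\Big)^d\le\exp(4de^{-\lambda}).$$

Since $\|p\|_1\ge1$ for $p\ne0$, it follows that

$$\sum_{p\in\mathbb Z^d\setminus\{0\}}\exp\big(-2\lambda\|p\|_1-4de^{-\lambda}\big)\le e^{-\lambda}. \tag{18}$$

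### B.2. Large Losses

Set

$$q=1+4\gamma,\qquad H=\Lambda^2/\gamma^4,\qquad\zeta=mle^{-\Lambda}/\gamma^2 .$$

Then $H\ge1$ and $\log H\le6\Lambda$. For given $s$ and $z$, write

$$Y=\|s\|^2+\|z\|^2,\qquad\ell_i^\pi=\psi_i(s+z_{\pi_i}),\qquad N^\pi(\theta)=|\{i:\ell_i^\pi>\theta\}| .$$

The following comparison is in the spirit of relative margin bounds and optimistic rates [Bartlett 1998; Srebro et al. 2010].

**LEMMA B.2.** *There is a set $\mathcal G$ of splits, invariant under $\pi\mapsto\pi-1$, with $\Pr(\pi\notin\mathcal G)\lesssim m\Lambda\gamma^{-1}e^{-\Lambda}$, for which the following holds. For all $\pi,\pi'\in\mathcal G$ and all $s,z$, with $V=\Psi^\pi(s,z)+Y+\zeta$,*

$$\sum_i(\ell_i^{\pi'}-H)_+-\sum_i(\ell_i^\pi-H)_+\lesssim\gamma V, \tag{19}$$

$$\sum_i\min(\ell_i^{\pi'},H)^2\lesssim HV. \tag{20}$$

*Proof.* Let $\Theta$ consist of the integer powers of $1+\gamma$ that are at least $e^{-\Lambda}/2$. For $\vartheta\in\Theta$ and $p=(p_0,\dots,p_m)\in(\mathbb Z^l)^{m+1}$, define

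$$Z^\pi(\vartheta,p)=\Big|\Big\{i:\psi_i\big(\tfrac{\gamma\vartheta}{2}A(p_0+p_{\pi_i})\big)>\vartheta\Big\}\Big| .$$

Here $\pi_i\in\{1,\dots,m\}$, and $p_0$ is a separate component that will approximate $s$. Also define

$$\lambda_\vartheta=\Lambda+2\log(1+\vartheta),\qquad\xi(\vartheta,p)=2\lambda_\vartheta\|p\|_1+4(m+1)le^{-\lambda_\vartheta}.$$

Each $Z^\pi$ is a sum of independent indicators, and it vanishes if $p=0$. By (16) and (18), the inequalities

$$|Z^\pi-\mathbb EZ^\pi|\le\gamma\,\mathbb EZ^\pi+\xi/\gamma \tag{21}$$

hold for all $(\vartheta,p)$ except with probability at most $2e^{-\Lambda}\sum_{\vartheta\in\Theta}(1+\vartheta)^{-2}$. There are $O(\Lambda/\gamma)$ points of $\Theta$ up to one, and the remaining terms sum to at most $1/\gamma$. So this probability is $O(\Lambda\gamma^{-1}e^{-\Lambda})$. Let $\mathcal G$ contain those $\pi$ whose $m$ shifts all satisfy every inequality (21). This set has the stated invariance and probability.

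Now fix $s$, $z$ and $\theta\ge e^{-\Lambda}$. Choose $\vartheta\in\Theta$ with $(1+\gamma)\vartheta\le\theta<(1+\gamma)^2\vartheta$. This is possible because $(1+\gamma)^2<2$. Apply Lemma B.1 to $s,z_1,\dots,z_m$ with accuracy $\gamma\vartheta/2$. The resulting $p$ satisfies $\|p\|_1\le16Y/(\gamma\theta)^2$, and by (6) every loss changes by at most $\gamma\vartheta$. Since $(1+\gamma)^2/(1-\gamma)\le q$, every split $\sigma$ satisfies

$$N^\sigma(\theta)\le Z^\sigma(\vartheta,p)\le N^\sigma(\theta/q).$$

For $\pi,\pi'\in\mathcal G$, (21) gives $Z^{\pi'}\le qZ^\pi+3\xi/\gamma$. Therefore

$$N^{\pi'}(\theta)-qN^\pi(\theta/q)\lesssim\rho(\theta):=\frac{(\Lambda+\log(1+\theta))Y}{\gamma^3\theta^2}+\frac{\gamma\zeta}{(1+\theta)^2}. \tag{22}$$

Integrating (22) over $[H,\infty)$ gives

$$\sum_i(\ell_i^{\pi'}-H)_+-q^2\sum_i(\ell_i^\pi-H/q)_+\lesssim\frac{\Lambda Y}{\gamma^3H}+\gamma\zeta\le\gamma(Y+\zeta).$$

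For $\ell\ge0$ we have $q^2(\ell-H/q)_+\le(\ell-H)_++(q^2-1)\ell$, and $q^2-1\le10\gamma$. This proves (19).

The left side of (20) equals $\int_0^H2\theta N^{\pi'}(\theta)\,d\theta$. Use $N^{\pi'}\le l$ below $e^{-\Lambda}$ and (22) above it. Up to an absolute constant, the integral is at most

$$le^{-2\Lambda}+H\int_0^\infty N^\pi(\theta/q)\,d\theta+\int_{e^{-\Lambda}}^H\theta\rho(\theta)\,d\theta\ \lesssim\ \zeta+H\Psi^\pi(s,z)+\frac{\Lambda^2Y}{\gamma^3}+\Lambda\gamma\zeta .$$

Each term is $O(HV)$, which proves (20). ∎

### B.3. Concentration at a Fixed Point

**LEMMA B.3.** *There is an absolute constant $c'$ such that, for every fixed $z$ and $\xi>0$, the function*

$$F(a)=a+c'\big(\gamma(a+\|z\|^2+\zeta)+mH\xi/\gamma\big)$$

*satisfies*

$$\Pr\big(\pi\in\mathcal G\ \text{ and }\ G^\pi(Sz)>F(G^\pi(z))\big)\le2e^{-\xi}.$$

*Proof.* For $a\ge0$, let $V_a=2a+\|z\|^2+\zeta$ and

$$\mathcal A_a=\{\pi\in\mathcal G:G^\pi(z)\le a\},\qquad\mathcal B_a=\{\pi\in\mathcal G:G^\pi(z)>F(a)\}.$$

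Take $\pi\in\mathcal A_a$, and let $s$ attain the minimum defining $G^\pi(z)$. The quantity $V$ of Lemma B.2 is then at most $V_a$. Put

$$\omega_i=\max_j\min(\psi_i(s+z_j),H).$$

Summing (20) over the $m$ shifts $\pi'$ of $\pi$ gives $\|\omega\|^2\lesssim mHV_a$.

For any $\pi'\in\mathcal G$, use this same $s$ as a candidate in $G^{\pi'}(z)$, and write each loss as $\ell=\min(\ell,H)+(\ell-H)_+$. By (19),

$$G^{\pi'}(z)\le a+O(\gamma V_a)+\sum_{i:\pi_i'\ne\pi_i}\omega_i. \tag{23}$$

Suppose that $\mathcal B_a$ is nonempty and $d_T(\pi,\mathcal B_a)<\sqrt{8\xi}$. Then, for some $\pi'\in\mathcal B_a$, the last sum in (23) is at most

$$\sqrt{8\xi}\,\|\omega\|\lesssim\sqrt{\xi mHV_a}\le\gamma V_a+mH\xi/\gamma .$$

For a sufficiently large $c'$, this gives $G^{\pi'}(z)\le F(a)$, a contradiction. Hence (17) implies

$$\Pr(\mathcal A_a)\Pr(\mathcal B_a)\le e^{-2\xi}.$$

This inequality is also true if $\mathcal B_a$ is empty.

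If $\Pr(\mathcal G)<e^{-\xi}$, the lemma is immediate. Otherwise let $a$ be the least value with $\Pr(\mathcal A_a)\ge e^{-\xi}$; it exists because there are finitely many splits. Then

$$\Pr(\mathcal B_a)\le e^{-\xi}\qquad\text{and}\qquad\Pr\big(\pi\in\mathcal G,\ G^\pi(z)<a\big)\le e^{-\xi}.$$

Recall that $G^\pi(Sz)=G^{\pi-1}(z)$, that $F$ is increasing, and that $\mathcal G$ is shift invariant. The event in the lemma therefore implies either $G^\pi(z)<a$ or $\pi-1\in\mathcal B_a$. Since $\pi-1$ has the same distribution as $\pi$, the result follows. ∎

### B.4. All Points at Once

For every nonzero $p=(p_1,\dots,p_m)\in(\mathbb Z^l)^m$, apply Lemma B.3 with

$$\hat z=(\eta Ap_1,\dots,\eta Ap_m),\qquad\xi=2\Lambda\|p\|_1+4mle^{-\Lambda}.$$

By (18), the exceptional probabilities sum to at most $2e^{-\Lambda}$. So, outside an event of probability $O(m\Lambda\gamma^{-1}e^{-\Lambda})$, we have $\pi\in\mathcal G$ and, for all such $p$,

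$$G^\pi(S\hat z)-G^\pi(\hat z)\lesssim\gamma\big(G^\pi(\hat z)+\|\hat z\|^2+\zeta\big)+mH\xi/\gamma. \tag{24}$$

This also holds for $p=0$, where the left side vanishes.

Given any $z$, apply Lemma B.1 to each component. We obtain $\|p\|_1\le\|z\|^2/\eta^2$ and $\|\hat z\|\le2\|z\|$. By (6),

$$|G^\pi(z)-G^\pi(\hat z)|\le l\eta,\qquad|G^\pi(Sz)-G^\pi(S\hat z)|\le l\eta .$$

Substitute these estimates into (24). Because $mH\Lambda/\gamma=\kappa$ and $\gamma\zeta\le\kappa mle^{-\Lambda}$, we arrive at (10). ∎

## C. PROOF OF THEOREM 3.1

We use the bounded differences inequality [Boucheron et al. 2013]. If changing one $\pi_i$ changes $Z(\pi)$ by at most $\chi$, then

$$\Pr\big(Z>\mathbb EZ+\chi\sqrt{lL/2}\big)\le e^{-L}\le\delta/4. \tag{25}$$

**The starting point.** Since $\alpha^0$ and $\alpha^*$ are fixed before the split,

$$\mathbb E\|u^0\|^2=\frac{\|t^0\|^2}{m}+\Big(1-\frac1m\Big)\sum_i(\alpha_i^0-\alpha_i^*)^2\|a_i\|^2\le W .$$

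Changing one $\pi_i$ changes $\|u^0\|$ by at most $\sqrt2$. By (25), with probability at least $1-\delta/4$,

$$\|u^0\|^2\le2W+2lL. \tag{26}$$

**Parameters.** Let

$$\gamma=\frac{c_0}{m^2L},\qquad\Lambda=c_1L,\qquad\kappa=\frac{m\Lambda^3}{\gamma^5},\qquad\eta_0=m\sqrt{\kappa/\gamma},\qquad\eta_k=\frac{\eta_0}{\sqrt k}.$$

The absolute constant $c_0\le1/8$ is chosen below. Apply Theorem 4.2 with each of $\eta_1,\dots,\eta_K$. We have $e^{-\Lambda}=(2mK/\delta)^{-c_1}$ and $2mK/\delta\ge4$. Thus a sufficiently large $c_1$, depending only on $c_0$, ensures that $\Lambda\ge\log(m/\gamma)$, that $K\kappa me^{-\Lambda}\le1$, and that the $K$ failure probabilities sum to at most $\delta/2$. Assume from now on that (26) and these $K$ instances of (10) hold.

**Part 1.** Use (10) with $z=z^k$ and $\eta=\eta_k$. By (7) and the Cauchy–Schwarz inequality,

$$\sum_k\sqrt{D_k}\le\Big(\sum_k\frac1k\Big)^{1/2}\Big(\sum_kkD_k\Big)^{1/2}\le LM .$$

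Together with (7) and (8), this bounds the sums of the five terms in (10):

$$\gamma\sum_kG^\pi(z^k)\le\gamma LM^2,\qquad\gamma\sum_k\|z^k\|^2\le W,\qquad l\sum_k\eta_k\le2l\eta_0\sqrt K,$$

$$\kappa\sum_k\frac{\|z^k\|^2}{\eta_k^2}\le\frac{2\kappa m^2}{\eta_0^2}\sum_kkD_k\le2\gamma LM^2,\qquad K\kappa mle^{-\Lambda}\le W .$$

Since $W\le M\sqrt W$, (9) now gives

$$U^2\le c_2\big(\|u^0\|^2+M\sqrt W+\gamma LM^2+l\eta_0\sqrt K\big),$$

where the absolute constant $c_2$ does not depend on $c_0$ or $c_1$. Insert this into $M^2\le8m^2U^2+18W$, and choose $c_0\le1/(32c_2)$. The two terms that contain $M$ satisfy

$$8c_2m^2\gamma LM^2\le\tfrac14M^2,\qquad8c_2m^2M\sqrt W\le\tfrac14M^2+64c_2^2m^4W .$$

Move the multiples of $M^2$ to the left. Using (26) and $\eta_0\lesssim m^{15/2}L^{9/2}$, we obtain

$$M^2\lesssim m^2\|u^0\|^2+m^4W+m^2l\eta_0\sqrt K\lesssim m^4g_0+l\sqrt{m^{19}L^9K}.$$

Let $\varepsilon=\varepsilon_K/(C^2R^2)$ be the value of (5) in the scaled problem. If $c$ is large enough, then

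$$2M^2/K\le\varepsilon. \tag{27}$$

Part 1 follows from (7).

**Part 2.** For $w=w^*+v$, the definition of $\psi_i$ reads $\psi_i(v)=\alpha_i^*(a_i^Tw-b)+(b-a_i^Tw)_+$. Summing over $i$ and using $f^P(w^*)=-f^*$ gives

$$f^P(w^*+v)-f^P(w^*)=\tfrac12\|v\|^2+\sum_i\psi_i(v). \tag{28}$$

The index $k$ in part 2 minimizes $D_k$. By (7), (8), (27) and $z_m^k=0$,

$$\tfrac12\|t^k\|^2+\sum_{i\in B_m}\psi_i(t^k)\le M\sqrt{D_k}\le\varepsilon. \tag{29}$$

Let $\varrho=\sqrt{2\varepsilon}$, which is not random, and define

$$Z=\sup_{\|v\|\le\varrho}\Big(\sum_i\psi_i(v)-m\sum_{i\in B_m}\psi_i(v)\Big).$$

For each $v$, the expression in parentheses is a sum of independent centered terms. Also, $\psi_i(v)$ is a 1-Lipschitz function of $a_i^Tv$ that vanishes at zero. Let $\sigma_i$ be independent uniform signs. The symmetrization and contraction inequalities [Boucheron et al. 2013, Chapter 11] give, in this order,

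$$\mathbb EZ\le2m\,\mathbb E\sup_{\|v\|\le\varrho}\sum_{i\in B_m}\sigma_i\psi_i(v)\le2m\varrho\,\mathbb E\Big\|\sum_{i\in B_m}\sigma_ia_i\Big\|\le2\varrho\sqrt{ml}.$$

Changing one $\pi_i$ changes $Z$ by at most $m\varrho$. By (25), with probability at least $1-\delta/4$,

$$Z\le2\varrho\sqrt{ml}+m\varrho\sqrt{lL/2}\le3m\sqrt{lL\varepsilon}.$$

By (28) and (29), the primal error at $w(\alpha^k)$ is at most $m\varepsilon+Z$. Multiplying by $C^2R^2$ proves part 2. The failure probabilities total at most $\delta$, and all the events used depend only on the split. ∎

## D. PROOF OF THEOREM 3.2

For these data, $w=\sum_iy_i\alpha_i$ and $f^*=-l$. Hence

$$f(\alpha)-f^*=\tfrac12w^2+\sum_i(1-\alpha_i). \tag{30}$$

We claim that $|w|\le1$ after every step. This holds initially. Suppose that minimizing over a subset of variables moves $w$ from $[-1,1]$ to a value above one. The partial derivatives $y_iw-1$ then force $\alpha_i=0$ for the positive instances of the subset and $\alpha_i=1$ for its negative instances. The subset thus makes its smallest possible contribution to $w$, so $w$ cannot have increased. This is a contradiction. The case $w<-1$ is symmetric.

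Consequently, any run of consecutive steps changes $w$ by at most two. If the run involves only one class, it changes $\sum_i\alpha_i$ by at most two. A pass consists of at most $m$ such runs in part 1 and at most $2mN$ in part 2. Both parts follow from (30).

For the remaining parts, let $T_j=\sum_{i\in B_j}y_i$. Each visit to $B_j$ changes $\sum_{i\in B_j}y_i\alpha_i$ by at most two, so

$$\sum_{i\in B_j}(1-\alpha_i^K)\ge\Big|\sum_{i\in B_j}y_i(1-\alpha_i^K)\Big|\ge|T_j|-2K. \tag{31}$$

Because $\sum_iy_i=0$, we can write $T_j=\sum_iy_i(\mathbf 1[\pi_i=j]-1/m)$. This is a sum of independent centered variables bounded by one, with variance $\sigma^2=l(m-1)/m^2\ge l/(2m)$.

If $l=128mK^2$, then $\sigma\ge8K$ and $\mathbb ET_j^4\le3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives

$$\mathbb E|T_j|\ge\frac{\sigma^3}{(\mathbb ET_j^4)^{1/2}}\ge4K .$$

Summing (31) over $j$ yields $\mathbb Eg_K\ge2mK=l/(64K)$. This is part 3.

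Finally, fix $m$ and take $K=\lfloor l^{1/3}\rfloor$. By the central limit theorem, $|T_1|\ge2K+1$ with probability tending to one. On that event, (30) and (31) give $g_K\ge1$. However, (1) with fixed $\mu$ and $k_0$ would give $g_K\le l\mu^{K-k_0}$, which tends to zero. This proves part 4. ∎
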